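\documentclass[a4paper]{jpconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Sharp cube-root bound for the onset of soft modes in three-dimensional networks with bounded short-range bonds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The dynamical matrix $\hat M=\hat B\hat B^T$ of a cubic lattice with $N$ degrees of freedom and $(1+\kappa)N$ bonds is studied without statistical assumptions. The bonds are only required to be bounded, to have a fixed range and to obey the sum rule. A vibration is called soft if its energy lies below the dispersion law $\min(v|k|,\omega)$, where $0<v,\omega\le1$. We prove that scalar and vector models have at least $(c_v\omega^3-\kappa)N-3$ soft modes, with $c_v>0$. For a fixed velocity $v$, such modes therefore appear in a large system no later than at $\omega\sim\kappa^{1/3}$. Both exponents are optimal. For arbitrarily small $\kappa$ we construct a network of many-body bonds of fixed range that has a Young modulus of order one, only an acoustic branch below $\omega\sim\kappa^{1/3}$, and a number of modes of the Debye order $\omega^3N$. A randomized version of this network has exactly the pairwise correlations for which the random matrix theory gives a Young modulus and a boson peak frequency of order $\kappa$.
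\end{abstract}

\section{Introduction}
The low-frequency anomalies of glasses are often explained by the proximity to the Maxwell (isostatic) point, where the number of bonds $K$ equals the number of degrees of freedom $N$. Conyuh, Beltukov and Parshin~\cite{CBP} described this situation by a random dynamical matrix that is stable and translationally invariant. Keeping the pairwise correlations of the bonds, they found the Young modulus $E=2\kappa$ and a boson peak at $\omega_b\sim\kappa$, where $\kappa=K/N-1$. Above the peak, the number of modes with frequencies up to $\omega$ is of order $\omega N$. The theory agrees well with simulations of independent short-range bonds~\cite{CB}.

The same frequency scale follows from the cutting argument~\cite{WSNW}, which assumes that the zero modes of a cut-out piece are extended, and from the coherent potential approximation~\cite{MXL}. The assumption can fail, as it does in the two-dimensional twisted kagome lattice~\cite{Sun}. Exact results are available for periodic isostatic lattices, which always have uniform strains of zero energy~\cite{GH,Lub}. We do not know of a published bound on the soft modes at $\kappa>0$ that needs neither periodicity nor a hypothesis about the modes or the statistics.

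Here we determine how far the conclusions of~\cite{CBP} extend when the higher correlations are arbitrary. We consider three-dimensional networks with bounded bonds of fixed range, and count vibrations that are softer than sound of a fixed velocity. Theorem~\ref{th:lower} shows that a large network has at least of order $\omega^3N$ of them below $\omega$, once $\omega$ exceeds a constant times $\kappa^{1/3}$. Theorem~\ref{th:example} gives a network of many-body bonds for which neither exponent can be improved. It has the pairwise correlations of~\cite{CBP}, and its Young modulus does not vanish as $\kappa\to0$.

\section{Matrix model and soft modes}
Atoms of unit mass occupy the periodic lattice $(\mathbb Z/L\mathbb Z)^3$. A displacement $u(x)\in\mathbb R^m$ is a scalar ($m=1$) or a vector ($m=3$), so that $N=mL^3$. The dynamical matrix is $\hat M=\hat B\hat B^T$, where $\hat B$ is a real $N\times K$ matrix with $K=(1+\kappa)N\ge N$. Its column $b_j$ is a bond, whose extension is the scalar product $(b_j,u)$. We call $\hat B$ \emph{admissible}, with range $R\ge1$ and strength $\beta$, if each bond has a central site $x_j$ such that
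\begin{equation}
b_j(y)=0\ \text{ for }|y-x_j|_\infty>R,\qquad \sum_y b_j(y)=0,\qquad \sum_{j:\,x_j=x}\|b_j\|^2\le\beta\ \text{ for all }x. \label{eq:adm}
\end{equation}
The second condition is the sum rule. The model of~\cite{CBP} becomes admissible when its Gaussian entries are truncated. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $R$ and $\beta$.

Let $\hat\Delta$ be the lattice Laplacian: $(u,\hat\Delta u)=\|\nabla u\|^2$ is the sum of $|u(x)-u(y)|^2$ over pairs of neighbors. Conditions (\ref{eq:adm}) imply $\hat M\lesssim\hat\Delta$. The statistical input of the scalar theory~\cite{CBP} is
\begin{equation}
\langle B_{xj}B_{yl}\rangle=\frac1N C_{xy}\delta_{jl},\qquad \hat C=2\hat\Delta. \label{eq:cor}
\end{equation}

To separate soft vibrations from ordinary sound, we compare $\hat M$ with
\begin{equation}
\hat G_{v,\omega}=\min(v^2\hat\Delta,\,\omega^2),
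\end{equation}
where the minimum is taken for each plane wave. This matrix describes a phonon branch of velocity $v$ that is cut off at the frequency $\omega$. The \emph{number of soft modes} $n(v,\omega)$ is the number of negative eigenvalues of $\hat M-\hat G_{v,\omega}$. It is at most the total number $\mathcal N(\omega)$ of eigenfrequencies not exceeding $\omega$. The crystal $\hat M=E\hat\Delta$ has no soft modes for $v^2\le E$. Soft modes thus signal either slow sound or low-frequency motion with short wavelengths.

We use two elementary properties of $\hat G=\hat G_{v,\omega}$. Separating long and short plane waves, we can write any $u$ as $u'+u''$ with
\begin{equation}
v^2\|\nabla u'\|^2+\omega^2\|u''\|^2=(u,\hat Gu). \label{eq:split}
\end{equation}
Conversely, every decomposition $u=u'+u''$ satisfies
\begin{equation}
(u,\hat Gu)\le2v^2\|\nabla u'\|^2+2\omega^2\|u''\|^2. \label{eq:join}
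\end{equation}

\section{Number of soft modes}
Let $\hat B$ be admissible and $0<v,\omega\le1$. We fix an integer $q$ that is large compared with all hidden constants; it will be of order $v^{-2}$. We show that every cube of side
\begin{equation}
\Lambda=\lceil R/\omega\rceil\,q^{3q^4}
\end{equation}
contains either a soft wave packet or an almost balanced set of bond tensions. Until the final count we assume $L\ge2\Lambda$.

\subsection{Elastic moduli of a cube}
The first step uses the subadditivity method of homogenization theory~\cite{DM,AS}. A uniform strain is an $m\times3$ matrix $F$. It extends the bond $j$ by
\begin{equation}
f_j(F)=\sum_y b_j(y)\cdot F(y-x_j).
\end{equation}
For a cube $Q$ with $|Q|=r^3$ sites, we write $j\in Q$ if $x_j\in Q$. Let $V(Q)$ be the space of displacements supported at $|\cdot|_\infty$-distance greater than $R$ from the complement of $Q$. They extend only the bonds of $Q$. We define a symmetric $3m\times3m$ matrix $a_Q$ by
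\begin{equation}
|Q|\,F\cdot a_QF=\min_{w\in V(Q)}\Big[\sum_{j\in Q}\big(f_j(F)+(b_j,w)\big)^2+r^{-2}\|w\|^2\Big]. \label{eq:a}
\end{equation}
The choice $w=0$ shows that $0\le a_Q\lesssim1$. Let $w_Q^F$ be the minimizer and $s_Q^F$ the vector of tensions $f_j(F)+(b_j,w_Q^F)$, $j\in Q$. Then
\begin{gather}
\|s_Q^F\|+r^{-1}\|w_Q^F\|\lesssim|F|\,|Q|^{1/2}, \label{eq:basic}\\
(s_Q^F,\hat B^Th)=-r^{-2}(w_Q^F,h)\quad\text{for }h\in V(Q), \label{eq:EL}\\
\sum_{j\in Q}s^F_{Q,j}\,f_j(F')=|Q|\,F'\cdot a_QF\quad\text{for all }F'. \label{eq:stress}
\end{gather}
Equation (\ref{eq:EL}) is the condition for the minimum. Equation (\ref{eq:stress}) follows by polarizing (\ref{eq:a}) and using (\ref{eq:EL}) with $h=w_Q^{F'}$.

Divide $Q$ into subcubes $P$ of side $r/q^3$, and denote the average over them by a bar. Put $\tilde w=\sum_Pw_P^F\in V(Q)$ and $\tilde s=\sum_Ps_P^F$. Expanding the quadratic functional (\ref{eq:a}) around its minimum and evaluating it at $\tilde w$, we get
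\begin{equation}
|Q|\,F\cdot(\overline{a_P}-a_Q)F=\|\tilde s-s_Q^F\|^2+r^{-2}\|\tilde w-w_Q^F\|^2+(q^6-1)r^{-2}\|\tilde w\|^2. \label{eq:excess}
\end{equation}
In particular $\overline{a_P}\ge a_Q$, so that $\mathrm{tr}\,[a_Q(\overline{a_P}-a_Q)]\ge0$. For $\Phi(a)=\mathrm{tr}\,a+\mathrm{tr}\,a^2$ and the Frobenius norm this gives
\begin{equation}
\overline{\Phi(a_P)}-\Phi(a_Q)\ge\mathrm{tr}\,(\overline{a_P}-a_Q)+\overline{|a_P-a_Q|^2}. \label{eq:Phi}
\end{equation}

Start from a cube of side $\Lambda$ and pass $q^4$ times to a subcube with the largest $\Phi$. Since $0\le\Phi\lesssim1$, the left side of (\ref{eq:Phi}) is $O(q^{-4})$ at one of these steps. From now on $Q$ is the cube divided at that step. Its side satisfies $r\ge q^3R/\omega$. By (\ref{eq:excess}) and (\ref{eq:Phi}), for $|F|=1$,
\begin{gather}
\overline{|a_P-a_Q|^2}\lesssim q^{-4}, \label{eq:good1}\\
\|\tilde s-s_Q^F\|+r^{-1}\|w_Q^F\|+q^3r^{-1}\|\tilde w\|\lesssim q^{-2}|Q|^{1/2}. \label{eq:good2}
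\end{gather}

Next we use a parity argument of the kind that gives soft directions in periodic isostatic lattices (see~\cite{Lub,Baardink} for such lattices). The map $\xi\mapsto[a_Q(\xi\otimes e_1)]k$ of $\mathbb R^m$ into itself depends linearly on $k\in\mathbb R^3$. As $m$ is odd, its determinant is odd in $k$ and vanishes somewhere on the unit sphere. Hence there are unit vectors $\xi$ and $k_0$ such that
\begin{equation}
F=\xi\otimes e_1,\qquad\Sigma=a_QF,\qquad\Sigma k_0=0. \label{eq:dir}
\end{equation}
We keep this strain $F$ fixed.

Place the origin at the center of $Q$. Fix a smooth function $0\le\chi\le1$ that equals one on $[-\frac18,\frac18]^3$ and vanishes outside $[-\frac14,\frac14]^3$. For a unit vector $k$ and a phase $\alpha\in\{0,\pi/2\}$ define the wave packet
\begin{equation}
\varphi(x)=\frac rq\,\chi(x/r)\sin\theta(x),\qquad\theta(x)=\frac qr\,k\cdot x+\alpha.
\end{equation}
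Its continuum derivatives satisfy
\begin{equation}
D\varphi=k\,\chi(x/r)\cos\theta+O(1/q),\qquad|D^2\varphi|\lesssim q/r,\qquad|D^3\varphi|\lesssim q^2/r^2. \label{eq:packet}
\end{equation}
In the core $[-r/8,r/8]^3$ we have exactly $D\varphi=k\cos\theta$. Let $x_P$ be the center of $P$. We distinguish a soft cube, $F\cdot a_QF\le1/q$, from a rigid cube, $F\cdot a_QF>1/q$.

\subsection{Soft cube}
Take $k=e_1$ and $\phi=\xi\varphi$. The values of $\cos^2\theta$ for the two phases add up to one, so one of the phases gives $\|\nabla\phi\|^2\asymp|Q|$. We relax this displacement in each subcube:
\begin{equation}
u=\phi+\sum_Pw_P^{F_P},\qquad F_P=\xi\otimes D\varphi(x_P)=t_PF+O(1/q),\quad|t_P|\le1.
\end{equation}
For $j\in P$, the sum rule and (\ref{eq:packet}) give $(b_j,\phi)=f_j(F_P)+O(q^{-2}\|b_j\|)$. Therefore, by (\ref{eq:good1}),
\begin{equation}
\|\hat B^Tu\|^2\lesssim|Q|\big(\overline{F_P\cdot a_PF_P}+q^{-4}\big)\lesssim|Q|\big(F\cdot a_QF+q^{-2}\big)\lesssim|Q|/q.
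\end{equation}
We also have $\|\hat\Delta\phi\|\lesssim(q/r)|Q|^{1/2}\le\omega q^{-2}|Q|^{1/2}$. Equation (\ref{eq:basic}) for the subcubes gives $\|u-\phi\|\lesssim rq^{-3}|Q|^{1/2}$, and hence $(u,\hat\Delta\phi)=\|\nabla\phi\|^2+O(q^{-2}|Q|)$. After dividing $u$ and $\phi$ by $\|\nabla\phi\|$, we obtain
\begin{equation}
\|\nabla\phi\|=1,\qquad\|\hat\Delta\phi\|\le\omega,\qquad(u,\hat\Delta\phi)\ge\tfrac12,\qquad\|\hat B^Tu\|^2\lesssim1/q. \label{eq:soft}
\end{equation}
All vectors in (\ref{eq:soft}) are supported in $Q$.

\subsection{Rigid cube}
Take $k=k_0$ and modulate the equilibrium tensions:
\begin{equation}
s_j=\psi(x_j)\,s^F_{Q,j},\qquad\psi=k_0\cdot D\varphi.
\end{equation}
We first bound $\|s\|$ from below. A fixed fraction of the subcubes lies in the core. By (\ref{eq:good1}), the sum of $|P|\,F\cdot a_PF$ over them is $\gtrsim|Q|/q$. By (\ref{eq:good2}), the terms $q^6r^{-2}\|w_P^F\|^2$ contribute only $O(q^{-4}|Q|)$ to this sum. Thus the part of $\tilde s$ in the core has squared norm $\gtrsim|Q|/q$, and by (\ref{eq:good2}) the same holds for $s_Q^F$. Since $\psi=\cos\theta$ in the core, one of the two phases gives
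\begin{equation}
\|s\|^2\gtrsim|Q|/q. \label{eq:norm}
\end{equation}

Now we estimate the forces $\hat Bs$, which are supported in $Q$. For any displacement $h$ we have $\psi h\in V(Q)$, so (\ref{eq:EL}) yields
\begin{equation}
-(\hat Bs,h)=r^{-2}(w_Q^F,\psi h)+(s_Q^F,\eta),\qquad\eta_j=\sum_y\big[\psi(y)-\psi(x_j)\big]\,b_j(y)\cdot h(y). \label{eq:force}
\end{equation}
Here $\|\eta\|\lesssim(q/r)\|h\|_Q$, where the subscript restricts a norm to the sites or edges of $Q$. With (\ref{eq:basic}) this gives
\begin{equation}
\|\hat Bs\|\lesssim(q/r)|Q|^{1/2}\le\omega q^{-2}|Q|^{1/2}. \label{eq:L2}
\end{equation}

We also need the estimate
\begin{equation}
|(\hat Bs,h)|\lesssim q^{-1}|Q|^{1/2}\|\nabla h\|_Q. \label{eq:H1}
\end{equation}
By the sum rule and homogeneity, we may assume that $h$ has zero mean in $Q$ and $\|\nabla h\|_Q=1$. The Poincar\'e inequality then gives $\|h\|_Q\lesssim r$, so $\|\eta\|\lesssim q$. We simplify (\ref{eq:force}) in three steps, each with an error $O(q^{-1}|Q|^{1/2})$.

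First, by (\ref{eq:good2}), we drop the term with $w_Q^F$ and replace $s_Q^F$ by $\tilde s$.

Second, for $j\in P$ we replace $\eta_j$ by $f_j(F'_P)$, where $F_P'=h_P\otimes D\psi(x_P)$ and $h_P$ is the mean of $h$ in $P$. Both quantities vanish if $P$ touches the boundary of $Q$. Otherwise, (\ref{eq:packet}) gives
\begin{equation}
|\eta_j-f_j(F_P')|\lesssim\|b_j\|\sum_{|y-x_j|_\infty\le R}\Big(\frac qr\,|h(y)-h_P|+\frac{|h(y)|}{qr}\Big).
\end{equation}
The sites $y$ lie in the concentric cube $3P\subset Q$, and $\|h-h_P\|_{3P}\lesssim rq^{-3}\|\nabla h\|_{3P}$. The vector of these differences therefore has norm $O(1/q)$, while $\|\tilde s\|\lesssim|Q|^{1/2}$. By (\ref{eq:stress}), what remains is $\sum_P|P|\,F_P'\cdot a_PF$.

Third, we replace $a_P$ by $a_Q$, using (\ref{eq:good1}) and $\sum_P|P||F_P'|^2\lesssim q^2$. We are left with
\begin{equation}
\sum_P\sum_{x\in P}h(x)\cdot\Sigma D\psi(x_P). \label{eq:left}
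\end{equation}
Put $\tau=\Sigma D\varphi$, so that $\Sigma D\psi=(k_0\cdot D)\tau$. Because $\Sigma k_0=0$, equation (\ref{eq:packet}) gives $|\tau|\lesssim1/q$. It also gives, for $x\in P$,
\begin{equation}
\Sigma D\psi(x_P)=\sum_{\mu=1}^3k_{0\mu}\big[\tau(x+e_\mu)-\tau(x)\big]+O\Big(\frac1{qr}\Big).
\end{equation}
After summation by parts, (\ref{eq:left}) is $O(\|\tau\|+|Q|^{1/2}\|h\|_Q/(qr))=O(q^{-1}|Q|^{1/2})$. This proves (\ref{eq:H1}).

Together, (\ref{eq:norm}), (\ref{eq:L2}) and (\ref{eq:H1}) read
\begin{equation}
\|\hat Bs\|\lesssim q^{-1/2}\omega\|s\|,\qquad|(\hat Bs,h)|\lesssim q^{-1/2}\|s\|\,\|\nabla h\|_Q\quad\text{for all }h. \label{eq:rigid}
\end{equation}

\subsection{Maxwell counting}
Choose $q=\lceil Av^{-2}\rceil$ with a sufficiently large $A=A(R,\beta)$. The lattice contains at least $(L/2\Lambda)^3$ disjoint cubes of side $\Lambda$. They provide $Z\ge L^3/(16\Lambda^3)$ disjoint cubes $Q$ that are all soft or all rigid.

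Suppose that they are soft. The supports are disjoint, so (\ref{eq:soft}) also holds for $u=\sum t_iu_i$ and $\phi=\sum t_i\phi_i$ whenever $\sum t_i^2=1$. With the decomposition (\ref{eq:split}),
\begin{equation}
\tfrac12\le(u,\hat\Delta\phi)\le\|\nabla u'\|+\omega\|u''\|\le\sqrt2\,v^{-1}(u,\hat Gu)^{1/2}.
\end{equation}
Hence $(u,\hat Gu)\ge v^2/8>\|\hat B^Tu\|^2$, and $n(v,\omega)\ge Z$.

Suppose that they are rigid. Their tensions span a subspace $S\subset\mathbb R^K$ of dimension $Z$. By disjointness, (\ref{eq:rigid}) holds for every $s\in S$ with $\|\nabla h\|$ in place of $\|\nabla h\|_Q$. Applying its two parts to $u''$ and $u'$ from (\ref{eq:split}), we find
\begin{equation}
(s,\hat B^Tu)^2\le\tfrac12\|s\|^2(u,\hat Gu)\quad\text{for all }s\in S\text{ and all }u. \label{eq:dual}
\end{equation}
Consider the displacements $u$ with zero mean and $\hat B^Tu\in S$. They form a space of dimension at least $N-m-(K-Z)=Z-\kappa N-m$. The choice $s=\hat B^Tu$ in (\ref{eq:dual}) gives $(u,\hat Mu)\le\frac12(u,\hat Gu)$ on this space, where $\hat G$ is positive definite. Hence $n(v,\omega)\ge Z-\kappa N-m$.

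Finally, put $c_v=(2Rq^{3q^4})^{-3}/48$, so that $c_v\omega^3N\le L^3/(16\Lambda^3)$. For $L<2\Lambda$ this number is less than one, and the bound below is trivial. We have proved the following.

\begin{theorem}\label{th:lower}
Let $m=1$ or $3$, and let $\hat B$ be admissible with $\kappa\ge0$. For all $0<v,\omega\le1$,
\begin{equation}
n(v,\omega)\ge(c_v\omega^3-\kappa)N-m, \label{eq:main}
\end{equation}
where $c_v>0$ depends only on $v$, $R$ and $\beta$, and $\ln(1/c_v)\lesssim v^{-8}\ln(2/v)$.
\end{theorem}

The soft modes can be taken as superpositions of true low-frequency eigenmodes. Suppose that $(u,\hat Mu)<(u,\hat G_{v/2,\omega/2}u)$, and let $u'$ be the projection of $u$ onto the eigenmodes below $\omega$. Then (\ref{eq:join}) gives $(u',\hat Mu')<\frac12v^2\|\nabla u'\|^2$. In particular $u'\ne0$, so the projection preserves the number of modes.

\section{Stiff network near the Maxwell point}
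We now construct a scalar network that matches (\ref{eq:main}). It is based on the lattice Dirac--K\"ahler operator~\cite{BJ}, which maps the cells of even dimension to those of odd dimension. On the full cubic lattice this operator gives $\hat M=\hat\Delta$ and $\kappa=0$ with $m=4$ components, so the restriction on $m$ in Theorem~\ref{th:lower} cannot simply be dropped. To obtain a scalar network we have to lift three of the four acoustic branches. We do this by changing the topology of the lattice at a large scale $\ell$, at the cost of two extra bonds per period. All hidden constants are now absolute.

\subsection{Cubes and bars}
Let $\ell$ be a large power of two and $L_0$ a multiple of $4\ell$. Consider a ring whose vertices have positions in $\mathbb Z/L_0\mathbb Z$. To each vertex $i\ell$ attach a path, called a tooth, that consists of this vertex and $\ell-1$ new ones. The vertices of the tooth are given the positions $i\ell,\dots,i\ell+\ell-1$. Denote the resulting graph by $\Gamma$ and the union of the teeth by $Y$. Each edge is oriented towards increasing position and has the position of its initial vertex.

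A cell is a product of three factors, each of them a vertex or an edge of $\Gamma$. Its dimension is the number of edge factors. Let $X$ be the set of cells that have at most one factor outside $Y$. Geometrically, $X$ consists of cubes (products of three teeth) joined by bars into a cubic array.

Put $p=L_0/\ell$. The number of vertices minus the number of edges is $p$ for $Y$ and $-p$ for $\Gamma\setminus Y$. Therefore
\begin{equation}
\#\{\text{odd cells of }X\}-\#\{\text{even cells of }X\}=3p^3-p^3=2p^3. \label{eq:euler}
\end{equation}

We regard the cells as orthonormal vectors. On $\Gamma$, the boundary operator $\partial_1$ sends an edge to its final vertex minus its initial vertex, and sends a vertex to zero. Let $\epsilon=1$ on vertices and $\epsilon=-1$ on edges. The operator
\begin{equation}
\partial=\partial_1\otimes1\otimes1+\epsilon\otimes\partial_1\otimes1+\epsilon\otimes\epsilon\otimes\partial_1
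\end{equation}
preserves $\mathbb R^X$ and satisfies $\partial^2=0$. All transposes below are taken within $\mathbb R^X$. A function $z$ on the even cells has a part $z_0$ on the vertices and a part $z_2$ on the squares. The Dirac--K\"ahler operator $\mathcal D=\partial+\partial^T$ maps it to a function on the odd cells, and
\begin{equation}
\|\mathcal Dz\|^2=\|\partial^Tz_0\|^2+\|\partial z_2\|^2+\|\partial^Tz_2\|^2. \label{eq:dirac}
\end{equation}

\subsection{Averaging operators}
To estimate (\ref{eq:dirac}) we use averaging operators that commute with $\partial$, a standard tool in finite element analysis~\cite{AFW}. Let $r$ divide $\ell$. Call a vertex of $\Gamma$ a node if its position is divisible by $r$. The nodes cut $\Gamma$ into paths of $r$ edges between two nodes, and end pieces of teeth with $r-1$ edges. For a node $a$, let $\mu_a$ be the uniform probability distribution on $a$ and the next $r-1$ vertices. These are taken along the tooth if $a\in Y$, and along the ring otherwise.

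For a vertex $x$ at the fraction $t$ of the path from $a$ to $a'$, put $\pi x=(1-t)\mu_a+t\mu_{a'}$. On the end piece that starts at $a$, put $\pi x=\mu_a$. Each path or end piece, together with the segments that carry its distributions, is a tree. Let $hx$ be the oriented route in this tree from $y$ to $x$, averaged over $y$ with the distribution $\pi x$. For an edge $e$ put $he=0$ and $\pi e=e-h\partial_1e$. Then
\begin{equation}
1-\pi=\partial_1h+h\partial_1,\qquad\partial_1\pi=\pi\partial_1. \label{eq:hom1}
\end{equation}

A flow on a tree is determined by its boundary. Hence $\pi e=0$ on an end piece. On the path from $a$ to $a'$, the flow $r\pi e$ is the one with boundary $\mu_{a'}-\mu_a$. It does not depend on $e$, and its entries are at most one in modulus. Thus the matrix elements of $\pi$ are $O(1/r)$ and those of $h$ are $O(1)$, with $O(r)$ nonzero elements in each row and column. It follows that $\|\pi\|\lesssim1$, $\|h\|\lesssim r$ and $\mathrm{rank}\,\pi\lesssim L_0/r$.

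Both operators preserve $\mathbb R^Y$. Therefore
\begin{equation}
\Pi=\pi\otimes\pi\otimes\pi,\qquad H=h\otimes1\otimes1+\epsilon\pi\otimes h\otimes1+\epsilon\pi\otimes\epsilon\pi\otimes h
\end{equation}
preserve $\mathbb R^X$. Since $\epsilon$ commutes with $\pi$ and anticommutes with $\partial_1$ and $h$, equation (\ref{eq:hom1}) gives
\begin{equation}
1-\Pi=\partial H+H\partial,\qquad\|\Pi\|\lesssim1,\qquad\|H\|\lesssim r,\qquad\mathrm{rank}\,\Pi\lesssim(L_0/r)^3. \label{eq:hom}
\end{equation}
If $\Pi z=0$, then $\|z\|^2=(\partial^Tz,Hz)+(z,H\partial z)$, and so
\begin{equation}
\|z\|\lesssim r\|\mathcal Dz\|\quad\text{whenever }\Pi z=0. \label{eq:gap}
\end{equation}

Now take $r=\ell$. Each tooth is then an end piece. Every square of $X$ has a tooth edge as a factor, so $\Pi z_2=0$ and (\ref{eq:gap}) applies to $z_2$. For the vertex part, (\ref{eq:hom}) gives $z_0-\Pi^Tz_0=H^T\partial^Tz_0$. Consequently,
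\begin{equation}
\|z_2\|+\|z_0-\Pi^Tz_0\|\lesssim\ell\|\mathcal Dz\|. \label{eq:fine}
\end{equation}
On the cube with index $i\in(\mathbb Z/p\mathbb Z)^3$, the function $\Pi^Tz_0$ equals the mean $U_i$ of $z_0$ over that cube. Along each bar it is linear. A bar has $\ell^3$ longitudinal edges and $\partial^T\Pi^T=\Pi^T\partial^T$. Summing over neighboring cubes, we get
\begin{equation}
\ell\sum_{i\sim i'}(U_i-U_{i'})^2=\|\partial^T\Pi^Tz_0\|^2\lesssim\|\mathcal Dz\|^2. \label{eq:coarse}
\end{equation}

\subsection{Atoms and bonds}
Each cell has a position in $(\mathbb Z/L_0\mathbb Z)^3$. A position carries at most 32 even cells, including exactly one vertex of $Y^3$. Replace each position by a block of $4\times4\times4$ atoms, so that $L=4L_0$. Assign different atoms of the block to its even cells, in a way that is periodic with period $4\ell$. The atom $o$ assigned to the vertex of $Y^3$ is the reference atom of the block. The unassigned atoms are called spare.

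We introduce new coordinates for a displacement $u$. For the atom $x$ of a vertex, $z_0=u(x)$. For the atom of a square, $z_2=u(x)-u(o)$. For a spare atom, $\zeta=u(x)-u(o)$. This change of variables and its inverse are bounded. The matrix $\hat B_0$ has one bond for each odd cell, with the extension given by $\mathcal Dz$, and one spring with the extension $\zeta$ for each spare atom:
\begin{equation}
\|\hat B_0^Tu\|^2=\|\mathcal Dz\|^2+\|\zeta\|^2.
\end{equation}
A constant $u$ gives a constant $z_0$ and $z_2=\zeta=0$, so the sum rule holds. Incident cells have positions at distance at most one. Thus $\hat B_0$ is admissible with absolute constants $R_0$ and $\beta_0$. By (\ref{eq:euler}),
\begin{equation}
\kappa=\frac{2p^3}{64L_0^3}=\frac1{32\ell^3}.
\end{equation}

Let $u'$ be the trilinear interpolation of the values $U_i$ placed at the sites $4\ell i$, and let $u''=u-u'$. Then $\|\nabla u'\|^2\lesssim\ell\sum(U_i-U_{i'})^2$. In the box $4\ell i+[0,4\ell)^3$, both $u'$ and $\Pi^Tz_0$ differ from $U_i$ by at most the sum of the absolute differences of $U$ along the twelve edges of the box. Hence
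\begin{equation}
\|u''\|^2\lesssim\|z_0-\Pi^Tz_0\|^2+\|z_2\|^2+\|\zeta\|^2+\ell^3\sum_{i\sim i'}(U_i-U_{i'})^2.
\end{equation}
In view of (\ref{eq:hom})--(\ref{eq:coarse}), the matrix $\hat B=\hat B_0$ has two properties:
\begin{itemize}
\item[(A)] every $u$ is a sum $u'+u''$ with $\|\nabla u'\|+\ell^{-1}\|u''\|\lesssim\|\hat B^Tu\|$;
\item[(B)] for each divisor $r$ of $\ell$, we have $\|u\|\lesssim r\|\hat B^Tu\|$ on a subspace of codimension $O(N/r^3)$.
\end{itemize}

\subsection{Pairwise correlations}
The spare atoms allow us to impose (\ref{eq:cor}) without losing (A) and (B). Let $W=\{-R_0,\dots,R_0\}^3$, and let $\hat\Delta_W$ be the Laplacian of the graph $W$. For a matrix on $W$, let $\mathcal S(\cdot)$ denote the sum of all its translates on the lattice. Then $\mathcal S(\hat\Delta_W)=\nu\hat\Delta$, where $\nu$ is the number of edges of $W$ in one direction.

Fix a large enough power of two $T$, independent of $\ell$, and assume $\ell\ge T$. Divide the lattice into boxes of side $T$. In each box mark $|W|-1$ spare atoms, with period $4\ell$, so that all marked atoms are more than $2R_0$ apart in the norm $|\cdot|_\infty$. Remove their springs. No remaining bond involves a marked atom. Translate the remaining bonds so that their centers are at the origin, and let $\hat\Theta$ be $1/N$ times the sum of their matrices $b_jb_j^T$. This matrix acts on $W$, annihilates constants and satisfies $0\le\hat\Theta\le\beta_0$.

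Choose an absolute constant $\lambda$ such that $\lambda\hat\Delta_W-\hat\Theta\ge1$ on vectors with zero sum. The spectral theorem gives
\begin{equation}
T^3(\lambda\hat\Delta_W-\hat\Theta)=\sum_{i=1}^{|W|-1}g_ig_i^T,\qquad\sum_yg_i(y)=0,\qquad\|g_i\|\asymp1.
\end{equation}
In each box, add as a new bond the translate of $g_i$ whose entry of largest modulus is at the $i$th marked atom. This bond involves no other marked atom. The resulting matrix $\hat B_1$ is admissible and has the same $\kappa$ as $\hat B_0$. The average of $\hat B_1\hat B_1^T$ over all translations is
\begin{equation}
\mathcal S(\hat\Theta)+T^{-3}\sum_i\mathcal S(g_ig_i^T)=\lambda\nu\hat\Delta.
\end{equation}

Define $(\hat Ju)(x)=u(o)+(g,u)$ at a marked atom $x$ with the new bond $g$, and $(\hat Ju)(x)=u(x)$ elsewhere. Then $\hat B_1^T=\hat B_0^T\hat J$. Since $|g(x)|\gtrsim1$, both $\hat J$ and $\hat J^{-1}$ have bounded entries and bounded range. They also fix constants, so they are bounded with respect to both $\|u\|$ and $\|\nabla u\|$. Properties (A) and (B) therefore pass from $\hat B_0$ to $\hat B_1$.

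Finally, put $\hat B=[2(1+\kappa)/(\lambda\nu)]^{1/2}\hat B_1$, so that the translation average of $\hat M$ is $(K/N)\hat C$. Apply a uniformly random translation, a uniformly random permutation of the columns and independent random signs of the columns. The signs make different columns uncorrelated, and each column has the covariance $\hat C/N$. This is exactly (\ref{eq:cor}).

\section{Young modulus and onset frequency}
It remains to find the spectrum of this network. Property (A) and equation (\ref{eq:join}) give
\begin{equation}
\min(\hat\Delta,\ell^{-2})\lesssim\hat M\lesssim\hat\Delta. \label{eq:twosided}
\end{equation}
All three matrices have the period $4\ell$, so (\ref{eq:twosided}) holds for each Bloch vector $k$ with $|k_\mu|\le\pi/(4\ell)$. For such $k$, one eigenvalue of $\hat\Delta$ is of order $|k|^2$ and all others are $\gtrsim\ell^{-2}$. By the min--max principle, the lowest branch of $\hat M$ has frequency $\asymp|k|$, and all other branches have frequencies $\gtrsim1/\ell$.

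Counting plane waves in (\ref{eq:twosided}) gives $\mathcal N(\omega)\gtrsim\omega^3N$ for $\omega\le1$. It also gives $\mathcal N(\omega)\le1+O(\omega^3N)$ when $\omega$ is below a small constant times $1/\ell$. For larger $\omega$, up to a small constant, we apply (B) with a divisor $r$ comparable to a small multiple of $1/\omega$, and again get $\mathcal N(\omega)\lesssim\omega^3N$. For the remaining $\omega\le1$ this bound follows from $\mathcal N\le N$. We collect these results.

\begin{theorem}\label{th:example}
There are absolute constants $R$, $\beta$ and $c>0$ with the following property. Let $\ell$ be a sufficiently large power of two and $L$ a multiple of $16\ell$. Then there is an admissible scalar network of period $4\ell$ with $\kappa=1/(32\ell^3)$ such that:
\begin{itemize}
\item[(i)] $n(v,\omega)=0$ for $v\le c$ and $\omega\le c\kappa^{1/3}$;
\item[(ii)] the acoustic branch satisfies $c|k|\le\omega(k)\le|k|/c$, and all other branches lie above $c\kappa^{1/3}$;
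\item[(iii)] $c\,\omega^3N\le\mathcal N(\omega)\le1+\omega^3N/c$ for $0<\omega\le1$;
\item[(iv)] after a random translation and a random signed permutation of the columns, which preserve (i)--(iii), the matrix $\hat B$ satisfies (\ref{eq:cor}).
\end{itemize}
\end{theorem}

As in~\cite{CBP}, the Young modulus is the squared sound velocity. By (ii) it stays between $c^2$ and $c^{-2}$ in every direction, although the theory based on (\ref{eq:cor}) gives $E=2\kappa$. Three copies of the network, one for each component, form a vector model with the same bounds on $n$ and $\mathcal N$, up to a factor of three.

Define the onset frequency $\omega_*(v)$ as the supremum of those $\omega\in[0,1]$ for which $n(v,\omega)=0$. Fix $v\le c$ and take $R$ and $\beta$ from Theorem~\ref{th:example}. The two theorems give
\begin{equation}
\omega_*(v)\le\Big(\frac{\kappa+L^{-3}}{c_v}\Big)^{1/3}\ \text{ for every admissible network},\qquad\omega_*(v)\ge c\kappa^{1/3}\ \text{ for the example}.
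\end{equation}
Since $n\le\mathcal N$, statement (iii) shows that the power $\omega^3$ in (\ref{eq:main}) is optimal as well.

\section{Conclusion}
We have found how many soft modes are forced by the Maxwell count alone in a three-dimensional network with bounded short-range bonds and the sum rule. Relative to any fixed sound velocity, they appear no later than at $\omega\sim\kappa^{1/3}$, and above this frequency their number is at least of order $\omega^3N$. One family of networks attains both exponents. The dependence of $c_v$ on the velocity has not been optimized, and the bound does not assert that the soft modes form a maximum of the reduced density of states.

The example has strongly dependent many-body bonds whose range is fixed but larger than one lattice constant. It therefore does not contradict the results of~\cite{CBP,CB} for independent bonds. It shows that the laws $E\sim\omega_b\sim\kappa$ and the plateau of the density of states do not follow from stability, translational invariance, short range and the pairwise correlations (\ref{eq:cor}). Any derivation of them has to use further information about the bonds.

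\end{document}
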